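\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\title{Ky Fan's quasiconvex equilibrium problem\\ has oracle complexity $\eps^{-4n/3+O(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a bounded additive term in the exponent, how many function values are needed to solve Ky Fan's minimax inequality to accuracy $\eps$ in fixed dimension $n$. The bifunction is Lipschitz and merely quasiconvex in its second variable. No monotonicity, Minty solution or semistrictness is assumed. We give a randomized algorithm that always returns an $\eps$-solution and uses $O(\eps^{-(4n+1)/3}\log(1/\eps))$ values on average. We also prove that every randomized algorithm needs $\Omega(\eps^{-\lfloor(4n-2)/3\rfloor})$ values. For $n\ge5$, Fan's problem is therefore strictly harder than both Brouwer's fixed point problem and global Lipschitz optimization.

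\medskip
\noindent\textbf{Keywords} Equilibria $\cdot$ Quasiconvexity $\cdot$ Minimax inequality $\cdot$ Oracle complexity

\noindent\textbf{Mathematics Subject Classification} 90C33 $\cdot$ 90C26 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

Let $C\subset\R^n$ be nonempty, convex and compact, and let $f:C\times C\to\R$ vanish on the diagonal. The associated equilibrium problem is
$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0\quad\text{for all } y\in C. \eqno(EP)$$
Fan \cite{Fan} proved that (EP) is solvable if $f$ is upper semicontinuous in $x$ and quasiconvex in $y$. This paper is about the cost of finding the point whose existence he established.

Yen and Muu \cite{YM} pointed out the lack of an algorithm for Fan's problem and proposed an extragradient method. Their method requires semistrict quasiconvexity and a solution of the Minty problem, and it solves a nonconvex program globally at each iteration. It produces a quasi-solution, which is a solution under strong quasiconvexity. The methods of \cite{IL,YM0} use pseudomonotonicity. For variational inequalities the Minty condition even gives a polynomial-time algorithm \cite{AFSZ}. Without such conditions, one can minimize a gap function globally \cite{LPR} or look for a Kakutani fixed point \cite{Ea}. The complexity of the latter problem has been studied for convex sets given by separation or projection oracles \cite{PVZ}. Function values do not readily supply such oracles here, because a quasiconvex function can be constant outside a small unknown set.

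To speak of complexity, we make Fan's continuity hypothesis quantitative. We assume that
\begin{itemize}
\item[(A1)] $f(x,x)=0$ and $f(x,\cdot)$ is quasiconvex for every $x\in C$;
\item[(A2)] $f$ is $L$-Lipschitz in each variable and $\operatorname{diam}C\le D$.
\end{itemize}
A point $x\in C$ is an \emph{$\eps$-solution} if $f(x,y)\ge-\eps$ for all $y\in C$. An algorithm knows $C,L,D,\eps$, and its cost is the number of values $f(x,y)$ it requests. Put $R=LD/\eps$ and suppose $R\ge2$. Implied constants depend only on $n$.

A table of $f$ on a grid costs $O(R^{2n})$ values. Brouwer's problem costs $\Theta(R^{n-1})$, with or without randomization \cite{CD,CT}; see also \cite{HPV}. Applying the bisection method of \cite{CD} to approximate best responses solves (EP) with $R^{n-1}(\log R)^{O(1)}$ values when $f(x,\cdot)$ is convex, and with $O(R^{2n-1})$ values under (A1). On the other side, the example $f(x,y)=\varphi(y)-\varphi(x)$ with $\varphi(y)=\min\{0,L|y-y_0|-2\eps\}$ gives the lower bound $\Omega(R^n)$, which is the cost of global Lipschitz optimization. We know of no earlier result in this generality that narrows the range between the exponents $n$ and $2n-1$.

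We show that the exponent is $4n/3+O(1)$. More precisely, for $n\ge3$ the randomized complexity of (EP) under (A1) and (A2) lies between
$$\Omega\big(R^{\lfloor(4n-2)/3\rfloor}\big)\qquad\text{and}\qquad O\big(R^{(4n+1)/3}\log R\big).$$
The two exponents differ by at most $5/3$, and by $1$ when $n\equiv2\pmod3$.

The next section normalizes the problem and collects facts about sublevel sets. In the third section we describe the algorithm. It finds the large sublevel sets by sampling, guesses a best-response map consistent with them, and explores the small sublevel sets starting where the guess is degenerate. A degree computation then identifies a region that contains a solution and is cheap to search. The fourth section proves the lower bound, by hiding a path of unknown endpoint in three families of random affine subspaces.

\section{Preliminaries on sublevel sets, membership oracles and shadows}

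In Sections 2 and 3, $\|\cdot\|$ is the maximum norm, $U=[-1,1]^n$, $Q=NU$ for an integer $N$, and $\Lambda=Q\cap\Z^n$. Points of $\Lambda$ are called \emph{vertices}. Two vertices are \emph{neighbours}, written $u\sim v$, if $\|u-v\|\le1$. In particular $v\sim v$.

\begin{lemma}\label{norm}
There are $N=\Theta(R)$ and $F:\R^n\times\R^n\to(-\infty,0]$, each value of which is computable from at most one value of $f$, such that:
\begin{itemize}
\item[(i)] $F$ is $1$-Lipschitz in each variable and quasiconvex in the second, $F(x,x)=0$, and $F(x,y)=0$ for $y\notin\operatorname{int}Q$;
\item[(ii)] any $v$ with $F(v,y)>-15$ for all $y$ yields an $\eps$-solution of (EP).
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $C$ has interior. Otherwise, thicken it slightly in the orthogonal directions and let $f$ ignore the new coordinates. By John's ellipsoid theorem there are affine coordinates in which $U\subset C\subset n^2U$. In these coordinates $f$ is $LD$-Lipschitz and the gauge $\gamma$ of $C$ is $1$-Lipschitz. With $P_C$ the Euclidean projection, put
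$$g(x,y)=\min\Big\{0,\ \max\Big\{\frac{f(P_Cx,y)}{nLD},\ \gamma(y)-1\Big\}\Big\}\quad\text{for } y\in C,$$
and $g(x,y)=0$ for $y\notin C$. Note that $g(x,\cdot)$ vanishes on $\partial C$. Let $\delta=1/(30n^2R)$, $N=\lceil n^2/\delta\rceil$ and $F(x,y)=g(\delta x,\delta y)/\delta$. Then (i) holds.

For $v$ as in (ii), let $x=P_C(\delta v)$. If $y\in C$, the point $y'=(1-15\delta)y$ has $\gamma(y')-1\le-15\delta$. Hence $f(x,y')>-15\delta nLD$, and $f(x,y)\ge-15\delta(n+n^2)LD\ge-\eps$.
\end{proof}

For $j>0$ let $P_v(j)=\{y:F(v,y)\le-j\}$. These are compact convex subsets of $\operatorname{int}Q$, and our task is to find $v$ with $P_v(15)=\emptyset$. We shall constantly use the consequences
$$P_v(j)+tU\subset P_u(j-t-\|u-v\|),\qquad \dist(v,P_v(j))\ge j$$
of the Lipschitz property. For $\Gamma\subset Q$, let $\Gamma^\sharp$ be the set of vertices within distance $1/2$ of $\Gamma$.

Let $K$ be a closed convex set with $w+U\subset K\subset Q$ for a known vertex $w$. Let $K^-$ be the set of centres of Euclidean balls of radius $1/4$ contained in $K$. By the ellipsoid methods in \cite[Sections 4.3, 4.4, 4.6]{GLS}, $(\log N)^{O(1)}$ membership tests for $K$ suffice for each of the following tasks, where distances are Euclidean.
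\begin{itemize}
\item[(T1)] Given a vertex $v$ at distance more than $1/4$ from $K$, find $c$ with $\|c\|=1$ and $\langle c,y-v\rangle\le1/4$ for all $y\in K^-$.
\item[(T2)] Find an ellipsoid that contains $K$ and has volume $O(\vol K)$.
\item[(T3)] Given a nonempty compact convex $\Gamma\subset Q$, find a point within $1/4$ of $K$ whose distance to $\Gamma$ is at most $\dist(K^-,\Gamma)+1/4$.
\end{itemize}

\begin{lemma}\label{tools}
Let $v\in\Lambda$ and $j\ge5$, and suppose that a vertex $w\in P_v(j-1)$ is known.
\begin{itemize}
\item[(i)] With $(\log N)^{O(1)}$ values one finds a halfspace $H_v\supset P_v(4)$ disjoint from $v+U$.
\item[(ii)] With $(\log N)^{O(1)}$ values one finds $E_v\subset\Lambda$ with $E_v\supset P_v(j-2)\cap\Lambda$ and $|E_v|=O(\vol P_v(j-2))$.
\item[(iii)] Let $\Gamma\subset Q$ be nonempty, compact and convex. With $(\log N)^{O(1)}+O(|\Gamma^\sharp\cap P_v(j-4)|)$ values one either finds a vertex in $P_v(j)$ or certifies that $\Gamma\cap P_v(j+1)=\emptyset$.
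\end{itemize}
\end{lemma}

\begin{proof}
(i) Apply (T1) to $K=P_v(1)$. Since $P_v(4)+2U\subset K^-$, we have $\langle c,y-v\rangle\le1/4-2\|c\|_1$ on $P_v(4)$. Take $H_v=\{y:\langle c,y-v\rangle<-\|c\|_1\}$.

(ii) Apply (T2) to $K=P_v(j-2)$, and let $E_v$ be the set of vertices in the resulting ellipsoid $E$. Since $w+U\subset E$, we have $|E_v|\le\vol(E+\frac12U)\le(3/2)^n\vol E$.

(iii) Apply (T3) to $K=P_v(j-2)$ and project the result onto $\Gamma$, obtaining $y_0$. Starting from a nearest vertex to $y_0$, explore its connected component in $\Gamma^\sharp\cap P_v(j-4)$ for the relation $\sim$. This has the stated cost. Suppose that $p\in\Gamma\cap P_v(j+1)$. Then $p\in K^-$, so $y_0\in P_v(j-3)$ and $[y_0,p]\subset\Gamma\cap P_v(j-3)$. Rounding the points of this segment gives a chain of neighbours in $\Gamma^\sharp\cap P_v(j-4)$ that ends in $P_v(j)$. So the exploration finds a vertex of $P_v(j)$.
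\end{proof}

\begin{definition}
A \emph{labelling} is a map $b:\Lambda\to\Lambda\cap\operatorname{int}Q$. Its \emph{hull} and its \emph{shadow} at $v$ are
$$S_v(b)=\conv\{b_u:u\sim v\},\qquad \Gamma_v(b)=Q\cap\{v-t(y-v):t\ge0,\ y\in S_v(b)+U\}.$$
For a compact convex set $X$ put
$$V_v(X)=\vol\big(\{t(y-v):t\ge0,\ y\in X\}\cap5NU\big).$$
\end{definition}

Note that $\vol X\le V_v(X)$ if $X\subset Q$. Also, a uniformly random ray from $v$ meets $X$ with probability $\Omega(V_v(X)/N^n)$.

\begin{lemma}\label{shadow}
Suppose that $v\notin S_v(b)+U$. Then $\Gamma_v(b)$ is compact and convex, and:
\begin{itemize}
\item[(i)] if $\Gamma_v(b)\cap P_v(11)=\emptyset$, then $v+U$ is disjoint from $\conv(S_v(b)\cup P_v(12))$;
\item[(ii)] $|\Gamma_v(b)^\sharp|\le V_v(S_v(b)+U)$.
\end{itemize}
\end{lemma}

\begin{proof}
The cone $\mathcal K$ generated by $S_v(b)+U-v$ is closed and convex, which gives the first claim.

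(i) The set $v+U$ misses $S_v(b)$. Suppose that it contains $x=(1-t)y+tp$ with $y\in S_v(b)$, $p\in P_v(12)$ and $0<t\le1$. Put $y'=y+v-x\in S_v(b)+U$ and $p'=p+v-x\in P_v(11)$. Then $p'=v-\frac{1-t}{t}(y'-v)\in\Gamma_v(b)$, a contradiction.

(ii) Fix $y\in S_v(b)$. Both $v-\Gamma_v(b)$ and $y+U-v$ lie in $\mathcal K$. Their sum therefore lies in $\mathcal K\cap5NU$. Its volume equals $\vol(\Gamma_v(b)+U)$, which is at least $|\Gamma_v(b)^\sharp|$.
\end{proof}

\section{The algorithm and its complexity}

Let $n\ge2$ and $M=\lceil N^{(n+1)/3}\rceil$, so that $M\ge N$. We use the following terms.
\begin{itemize}
\item A vertex $v$ is \emph{terminal} if $P_v(14)\cap\Lambda=\emptyset$. In that case $P_v(15)=\emptyset$.
\item To \emph{scan} $v$ is to evaluate $F(v,\cdot)$ on all of $\Lambda$.
\item A vertex $v$ is \emph{regular} for a labelling $b$ if $v\notin S_v(b)+U$ and $|\Gamma_v(b)^\sharp|\le M^2$.
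\end{itemize}
Put $\tau_{vy}(b)=1$ if $v$ is regular for $b$ and $y\in\Gamma_v(b)^\sharp$, and $\tau_{vy}(b)=0$ otherwise.

Fix a triangulation of $Q$ with vertex set $\Lambda$ that refines the unit cubes. Let $\lambda_v(x)$ be the barycentric coordinates of $x$. As in simplicial fixed point methods \cite{Ea}, a labelling $Y$ defines the field
$$G_Y(x)=x-\sum_v\lambda_v(x)Y_v.$$
For $Z'\subset\Lambda$, let $\mathcal O(Z')=\{x\in\operatorname{int}Q:\lambda_v(x)>0\text{ for some }v\in Z'\}$.

\begin{algorithm}\label{alg}
During Steps 1 and 2, a vertex $v$ becomes \emph{visible} when one of the listed evaluations finds a vertex in $P_v(6)$. We then compute $H_v$ by Lemma \ref{tools}(i). All other vertices are \emph{invisible}. Let $c_1$ be a large constant.

\smallskip\noindent\textbf{Step 0.} Scan $3M$ independent uniformly random vertices. If one is terminal, \textbf{stop} and return it.

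\smallskip\noindent\textbf{Step 1.} From each vertex $v$ draw $\lceil c_1(M/N)\log N\rceil$ independent uniformly random rays. Evaluate $F(v,\cdot)$ at the vertices within distance $1/2$ of these rays. Let $\Lambda_0$ be the set of vertices that remain invisible.

\smallskip\noindent\textbf{Step 2.} Put $s_{vy}=1/|\Lambda|$ for $(v,y)\in\Lambda_0\times\Lambda$. Repeat the following round until a round makes no new vertex visible.
\begin{itemize}
\item Let $\cB$ be the set of labellings $b$ such that $S_v(b)\subset H_v$ for all visible $v$, and at most $3^n|\Lambda|/M$ vertices of $\Lambda_0$ are irregular for $b$. If $\cB=\emptyset$, abandon the run.
\item Let $s'$ minimize, over the box $s\le t\le1$, the convex function
$$\Psi_\cB(t)=\sum_{\Lambda_0\times\Lambda}t_{vy}+\max_{b\in\cB}\sum_{\Lambda_0\times\Lambda}\tau_{vy}(b)\log\frac1{t_{vy}}.$$
\item For every invisible $v$ and every $y\in\Lambda$, independently evaluate $F(v,y)$ with probability $(s'_{vy}-s_{vy})/M$. Put $s:=s'$.
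\end{itemize}
Then draw $b\in\cB$ from a distribution satisfying $\E\,\tau_{vy}(b)\le s_{vy}$ on $\Lambda_0\times\Lambda$ (see Proposition \ref{guess}). From now on, regularity refers to this $b$.

\smallskip\noindent\textbf{Step 3.} An invisible vertex $v$ becomes \emph{marked} when this step finds a vertex $a_v\in P_v(10)$.
\begin{itemize}
\item[(a)] Let $Z_1$ be the set of invisible vertices with an irregular invisible neighbour. For each regular $v\in Z_1$, evaluate $F(v,\cdot)$ on $\Gamma_v(b)^\sharp$.
\item[(b)] While some invisible, unmarked and unprocessed $v$ has a marked neighbour $u$, \emph{process} it as follows, using Lemma \ref{tools} with $w=a_u$ and $j=10$. Evaluate $F(v,\cdot)$ at $M$ independent uniformly random points of $E_v$. If $v$ is regular, also apply part (iii) to $\Gamma=\Gamma_v(b)$.
\end{itemize}
Let $Z$ be the set of unmarked vertices that belong to $Z_1$ or have been processed.

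\smallskip\noindent\textbf{Step 4.} Put $Y_v=a_v$ for marked $v$, and $Y_v=b_v$ otherwise. Choose a connected component $Z'$ of $Z$ with $\deg(G_Y,\mathcal O(Z'),0)\ne0$. Scan one vertex of $Z'$, and return it if it is terminal. Otherwise traverse a spanning tree of $Z'$ rooted there. At each new vertex $v$ apply Lemma \ref{tools}(iii) with $j=14$, $\Gamma=Q$, and the point $w\in P_u(14)$ found at its parent $u$. \textbf{Stop} and return $v$ when $P_v(15)=\emptyset$ is certified.
\end{algorithm}

\begin{remark}
The function $t+\mu\log(1/t)$ used in Step 2 comes from the pathwise proof of Doob's $L\log L$ inequality \cite{ABPST}. Sampling according to the increments of a fractional solution is familiar from online covering \cite{AAABN}. Their role here is to let the guess $b$ be revised many times at only logarithmic extra cost.
\end{remark}

\begin{proposition}\label{guess}
Fix the outcome of Step 1.
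\begin{itemize}
\item[(i)] The distribution required at the end of Step 2 exists.
\item[(ii)] Step 2 uses $O(N^nM\log N)$ values on average.
\item[(iii)] Counting abandoned runs as zero, we have
$$\E\sum_{v\ \mathrm{invisible,\ regular}}|\Gamma_v(b)^\sharp\cap P_v(6)|\le(M+1)|\Lambda|.$$
\end{itemize}
\end{proposition}

\begin{proof}
(i) The function $\sum(t_{vy}+\mu_{vy}\log(1/t_{vy}))$ is convex in $t\in[s,1]$ and affine in $\mu\in\conv\tau(\cB)$. By the minimax theorem there is $\mu$ such that $(s',\mu)$ is a saddle point. Minimizing in each coordinate gives $s'_{vy}=\max\{s_{vy},\mu_{vy}\}\ge\mu_{vy}$. The last round does not change $\cB$, so any distribution on $\cB$ with $\E\,\tau=\mu$ will do.

(ii) The set $\cB$ only shrinks, and $\Psi_\cB(s')\le\Psi_\cB(s)$. Hence $\Psi_\cB(s)$ never increases. Since $\sum\tau_{vy}(b)\le|\Lambda|M^2$, at all times
$$\sum s_{vy}\le\Psi_\cB(s)\le|\Lambda|+|\Lambda|M^2\log|\Lambda|.$$
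The sampling probabilities of all rounds add up to at most $1/M$ times this bound. The halfspaces cost $N^n(\log N)^{O(1)}$ values.

(iii) Fix $v\in\Lambda_0$. Let $g_i$ be the value of $\sum_{y\in P_v(6)\cap\Lambda}(s'_{vy}-s_{vy})/M$ in round $i$. It is determined before the coins of that round are tossed. Given the past, $v$ stays invisible through round $i$ with probability at most $e^{-g_i}$. Thus
$$\mathbf 1\{v\text{ is invisible after round }i\}\,e^{g_1+\dots+g_i}$$
is a supermartingale with initial value $1$. There are at most $|\Lambda|+1$ rounds. Since $g\le e^g$, at the end of Step 2 we obtain
$$\E\Big[\mathbf 1\{v\text{ is invisible}\}\sum_{y\in P_v(6)\cap\Lambda}s_{vy}\Big]\le M+1,$$
where the term $1$ accounts for the initial values of $s$. Now use $\E\,\tau_{vy}(b)\le s_{vy}$ and sum over $v$.
\end{proof}

\begin{proposition}\label{degree}
If the run reaches Step 4, a component of nonzero degree exists, and every such component contains a terminal vertex. Consequently Step 4 returns a vertex $v$ with $P_v(15)=\emptyset$.
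\end{proposition}

\begin{proof}
Every regular $v\in Z$ was tested without success in Step 3(a) or 3(b). Therefore
\begin{equation}\label{clear}
\Gamma_v(b)\cap P_v(11)=\emptyset\quad\text{for all regular }v\in Z.
\end{equation}
Let $x\in Q$ and $\sigma=\{v:\lambda_v(x)>0\}$. The vertices of $\sigma$ are pairwise neighbours, and $x\in v+U$ for each of them. We claim that
\begin{equation}\label{claim}
\text{if } Y'_v=Y_v \text{ on }\sigma\setminus Z\text{ and } Y'_v\in P_v(14)\text{ on }\sigma\cap Z,\text{ then } G_{Y'}(x)\ne0.
\end{equation}
There are three cases.
\begin{itemize}
\item Case 1: $\sigma$ contains a visible vertex $v$. Each label on $\sigma$ lies in $S_v(b)$ or in $P_v(9)$, hence in $H_v$. But $x\notin H_v$.
\item Case 2: every vertex of $\sigma$ is marked or belongs to $Z$. For any $v\in\sigma$, all labels on $\sigma$ lie in the convex set $P_v(9)$, which does not contain $x$.
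\item Case 3: all vertices of $\sigma$ are invisible, and some $u\in\sigma$ is unmarked and outside $Z$. Then $u$ has no marked neighbour and no irregular invisible neighbour. So all vertices of $\sigma$ are unmarked and regular. If $\sigma\cap Z=\emptyset$, the labels lie in $S_u(b)$, which does not contain $x$. If $v\in\sigma\cap Z$, they lie in $S_v(b)\cup P_v(13)$, and we apply (\ref{clear}) and Lemma \ref{shadow}(i).
\end{itemize}
This proves (\ref{claim}).

All labels lie in $\operatorname{int}Q$. Scaling them to zero thus gives a homotopy without zeros on $\partial Q$, so $\deg(G_Y,\operatorname{int}Q,0)=1$. The open sets $\mathcal O(Z')$ of the different components are disjoint. By (\ref{claim}) they contain all zeros of $G_Y$. Their degrees therefore add up to $1$.

Suppose that a component $Z'$ has no terminal vertex. Change the label of each $v\in Z'$ to a vertex of $P_v(14)$, obtaining $Y'$. By (\ref{claim}), $G_{Y'}$ has no zero in $\mathcal O(Z')$. The linear homotopy from $G_Y$ to $G_{Y'}$ is stationary on $\partial\mathcal O(Z')\setminus\partial Q$ and has no zero on $\partial Q$. So the degree of $Z'$ is zero.

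Finally, the traversal in Step 4 stops at the first terminal vertex at the latest.
\end{proof}

\begin{theorem}\label{upper}
Let $n\ge2$ and assume (A1) and (A2). For a suitable constant $c_2$, restart Algorithm \ref{alg} whenever it is abandoned or has used $c_2N^nM\log N$ values. The resulting algorithm stops almost surely and always yields an $\eps$-solution of (EP). Its expected number of evaluations of $f$ is
$$O\big(R^{(4n+1)/3}\log R\big).$$
\end{theorem}

\begin{proof}
Every returned vertex has $P_v(15)=\emptyset$, so correctness follows from Lemma \ref{norm}. It suffices to show that one run succeeds with probability at least $1/2$. If there are more than $|\Lambda|/M$ terminal vertices, Step 0 succeeds with probability at least $1-e^{-3}$. Assume from now on that there are at most $|\Lambda|/M$.

\smallskip\noindent\textbf{Part 1: the invisible sublevel sets are small.} If $V_v(P_v(7))>M^2$, a random ray meets $P_v(7)$ with probability $\Omega(M^2/N^n)\ge\Omega(N/M)$. Such a ray makes $v$ visible. Hence, for $c_1$ large, with probability at least $9/10$ we have
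\begin{equation}\label{small}
\vol P_v(7)\le V_v(P_v(7))\le M^2\quad\text{for all } v\in\Lambda_0.
\end{equation}
Fix an outcome of Step 1 that satisfies (\ref{small}).

\smallskip\noindent\textbf{Part 2: the run is not abandoned.} Let $b^*_u$ minimize $F(u,\cdot)$ on $\Lambda\cap\operatorname{int}Q$. If $v$ is visible and $u\sim v$, then $F(u,b^*_u)\le-5$. Thus $S_v(b^*)\subset P_v(4)\subset H_v$. If $v\in\Lambda_0$ has no terminal neighbour, then $S_v(b^*)+U\subset P_v(12)$. Such a $v$ is regular for $b^*$ by Lemma \ref{shadow}(ii) and (\ref{small}). At most $3^n|\Lambda|/M$ vertices have a terminal neighbour, so $b^*\in\cB$ throughout.

\smallskip\noindent\textbf{Part 3: the expected cost without the cutoff.} Steps 0, 1 and 2 cost $O(N^nM\log N)$. Since $|Z_1|\le9^n|\Lambda|/M$, Step 3(a) costs $O(N^nM)$. Step 3(b) costs $O(N^nM)$ on average, by Lemma \ref{tools} and Proposition \ref{guess}(iii). Step 4 costs at most
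$$N^n(\log N)^{O(1)}+O\Big(\sum_{v\in Z}|P_v(10)\cap\Lambda|\Big).$$
By (\ref{small}), each term of the sum is at most $\vol P_v(9)\le M^2$. So $Z_1$ contributes $O(N^nM)$. When a vertex $v$ is processed, put $p=|P_v(10)\cap\Lambda|/|E_v|$. It stays unmarked with probability at most $(1-p)^M$. Its expected contribution is thus at most
$$|E_v|\,p(1-p)^M\le|E_v|/M=O(M),$$
because $|E_v|=O(\vol P_v(8))=O(M^2)$. The total expected cost is $O(N^nM\log N)$, and Markov's inequality completes the proof.
\end{proof}

\begin{remark}
(i) Running the algorithm with $\eps_k\to0$ gives a sequence all of whose cluster points are solutions of (EP).

(ii) The theorem counts function values only. The set $\cB$ is finite but very large, and we claim no comparable bound on arithmetic work.
\end{remark}

\section{A lower bound}

In this section $n\ge3$, $d=\lfloor(n+1)/3\rfloor$, and norms and balls are Euclidean.

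A \emph{path system} on $\{1,\dots,m\}^n$ is a directed subgraph of the grid graph, without opposite edges, that is a vertex-disjoint union of one path and some cycles. The start of the path is given and has first coordinate $1$. A query at a vertex returns its incident edges. Chen and Teng \cite[Theorems 2.6 and 3.1]{CT} proved the following.
\begin{itemize}
\item[(CT)] Every randomized algorithm that finds the end $t$ of the path needs $\Omega(m^{n-1})$ queries on average on some path system.
\end{itemize}
Encoding a path in a vector field goes back to \cite{HPV}. Our aim is an encoding in which reading any piece of the path costs $\Omega(m^d)$ values of $f$.

Fix a large $m$ and the start. Translate the grid by $me_1$. Let $s=m_0e_1$, where $m_0$ is a large integer constant. Prepend a fixed path that runs from $s$ along the first axis to $me_1$, then within the hyperplane $\xi_1=m$, and then by one edge to the start. Let $\mathcal G$ be the union of this path and the translated grid. A path system now gives a flow $\nu\in\{-1,0,1\}$ on the edges of $\Z^n$. It is supported in $\mathcal G$ and conserved except at $s$ and $t$.

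\medskip\noindent\textbf{The phase.} In the torus $\R^n/\Z^n$ embed an oriented surface made of one disc and $n$ bands that follow the coordinate circles. Its normal bundle is trivial, being orientable over a space homotopy equivalent to a graph. Lifting to $\R^n$ gives a periodic surface $\Sigma$, with one disc for each vertex of $\Z^n$ and one band for each edge. It also gives a periodic embedded tube with coordinates
$$\xi=(\sigma,z),\qquad\sigma\in\Sigma,\quad z\in\R^{n-2},\quad|z|\le2.$$
Give each band positively oriented coordinates $(\alpha,\beta)\in[0,1]^2$, with $\alpha$ running along the edge. Let $\varphi=9\sin\pi\alpha$ on the bands and $\varphi=0$ on the discs. Fix a continuous $\kappa:[0,1]\to[0,1]$ that equals $0$ on $[0,\frac13]$ and $1$ on $[\frac23,1]$. On a band with flow $\nu$, define the \emph{phase} $\psi\in\R/3\Z$ by
\begin{equation}\label{phase}
\psi=\varphi\pm3\nu\kappa(\beta).
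\end{equation}
The sign is the same for all bands and will be chosen below.

Put $\psi=0$ on the free boundary arcs of the discs. Up to sign, the winding number of $\psi$ around a disc is then the net outflow at its vertex. So $\psi$ extends continuously over all discs except those at $s$ and $t$. There it extends to the complements of small open subdiscs $\Delta_s,\Delta_t$. Use one extension for each pattern of incident flows, vanishing near the free arcs, and use $\psi=0$ for the zero pattern.

There are finitely many patterns. Hence the phases are equicontinuous, and $\psi=\varphi$ outside a fixed closed periodic set $\Sigma_1\subset\operatorname{int}\Sigma$ that contains all possible subdiscs. Let $\cH$ be the part of $\Sigma_1\times\{|z|\le1\}$ over the discs and bands of $\mathcal G$. Put $\Omega_s=\Delta_s\times\{|z|\le1\}$ and $\Omega_t=\Delta_t\times\{|z|\le1\}$.

For $j\in\Z/3\Z$, consider the components of $\{\sigma:\psi(\sigma)\in(j-1,j+1)\}$. The real function in (\ref{phase}) is at most $3$ at the ends of a band and at least $6$ at its middle. So no component joins an end of a band to its middle, and all components have diameter $O(1)$. Give each component the \emph{index} $k=(j,c)$, where $c$ is the lexicographically first vertex whose disc or incident bands it meets. Write $k_j(\sigma)$ for the index of the component containing $\sigma$. It is determined by the flow within distance $O(1)$ of $\sigma$.

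\medskip\noindent\textbf{The field.} Write $\R^n=\R^2\times X_0\times X_1\times X_2$ with $\dim X_j\ge d-1$, and accordingly $z=(z^0,z^1,z^2)$. Let $u_0=-e_1,u_1,u_2\in\R^2$ be unit vectors with sum zero. Define
$$\pi_j(a,w)=(\langle u_j,a\rangle,w^j)\in\R\times X_j,\qquad J_j=(j-\tfrac23,j+\tfrac23).$$
Let $g:\R/3\Z\to\R^2$ equal $-2u_{j+2}$ on $[j+\frac13,j+\frac23]$ and be affine on the remaining intervals. This loop goes once around a triangle. We have $|g|\ge1$, $g(0)=-e_1$ and $\langle u_j,g\rangle\ge-2$, with $\langle u_j,g\rangle=1$ on $J_j$. Put $\eta_j=(1-\langle u_j,g\rangle)/3$ and
$$A^0(\sigma,z)=\big(g(\psi),\ \eta_0(\psi)z^0,\ \eta_1(\psi)z^1,\ \eta_2(\psi)z^2\big).$$
Then $\pi_jA^0=(1,0)$ whenever $\psi\in J_j$. We next shift these three affine subspaces by secret amounts.

The maps $(\pi_j,\pi_{j\pm1})$ are onto. So $\pi_j$ has linear right inverses $\Phi_j^\pm$ with $\pi_{j\pm1}\Phi_j^\pm=0$. Let $\Phi_j(\psi)$ equal $\Phi_j^-$ on $[j-\frac23,j-\frac13]$, equal $\Phi_j^+$ on $[j+\frac13,j+\frac23]$, vanish outside $(j-1,j+1)$, and be affine in between. For $\psi\in J_i$, the map $\pi_i\Phi_j(\psi)$ is the identity if $i=j$ and zero otherwise.

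Let $\theta$ be a small constant and let $h=c_3/m$, where the constant $c_3$ is chosen below. In the ball of radius $\theta$ about $0$ in $\R\times X_j$, fix $W=\Omega(h^{-d})$ points at mutual distances at least $3h$. An \emph{instance} $I$ consists of a path system and, for each index $k=(j,c)$, an \emph{offset} $p_k$ among these $W$ points. As an exception, $p_k=0$ when $c$ lies within a sufficiently large constant distance of the origin. Put
$$A^1(\sigma,z)=A^0(\sigma,z)+\sum_j\Phi_j(\psi)\,p_{k_j(\sigma)}.$$
Then
\begin{equation}\label{flat}
\pi_jA^1(\sigma,z)=(1,0)+p_{k_j(\sigma)}\quad\text{whenever }\psi(\sigma)\in J_j.
\end{equation}
Over $\Delta_s$ and $\Delta_t$, use polar coordinates $(r,\sigma)$, with $0\le r\le 1$ and $\sigma$ on the boundary circle, and extend $A^1$ as $rA^1(\sigma,z)+(1-r)(0,z)$. The fields $A^1$ are equicontinuous, since $\Phi_j$ vanishes wherever $k_j$ can change.

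For $|\xi|\ge1$ let $\omega(\xi)=\min\{1,\max\{0,2n\xi_1/|\xi|\}\}$ and $G(\xi)=-\omega e_1-(1-\omega)\xi/|\xi|$. Then
\begin{equation}\label{inward}
\langle G(\xi),\xi\rangle\le-|\xi|/(2n).
\end{equation}
For $m_0$ large, $G=-e_1=(g(0),0)$ within distance $1$ of $\cH$. Choose continuous cutoffs $\chi,\chi'$ with values in $[0,1]$, given by fixed functions of $\dist(\xi,\cH)$. We require that $\chi=1$ on $\cH$, that $\chi'=1$ on the support of $\chi$, and that $\chi'$ be supported in the interior of the tube within distance $1$ of $\cH$. Let $A^2=(g(\chi'\varphi),\chi'z)$ on the support of $\chi'$, and $A^2=G$ elsewhere. Finally put
$$A_I=\chi A^1+(1-\chi)A^2\qquad(|\xi|\ge1).$$

\begin{lemma}\label{field}
For a suitable sign in (\ref{phase}), the fields $A_I$ can be redefined in a fixed ball $B_0$ about the origin so that they are uniformly bounded and equicontinuous on $\R^n$, and the following holds. For every $\xi\notin\cH^*:=\cH\setminus B_0$ there is a linear functional $\ell$ of norm $O(1)$ such that $\ell(A_I(\xi))\ge1/2$ for all instances $I$.
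\end{lemma}

\begin{proof}
First let $\xi\notin\cH$ with $|\xi|\ge1$. If $\chi(\xi)=0$, then $A_I(\xi)=A^2(\xi)$ is independent of $I$ and has norm at least $1/(2n)$. If $\chi(\xi)>0$ and $|z|<1$, then $\psi=\varphi$, and we take $\ell(a,w)=\langle g(\varphi),a\rangle$. If $\chi(\xi)>0$ and $|z|\ge1$, choose $j$ with $|z^j|^2\ge1/3$ and take
\begin{equation}\label{ell}
\ell(a,w)=\langle u_j,a\rangle+3\langle z^j,w^j\rangle/|z^j|^2.
\end{equation}
Then $\ell(A^0)=1$ for every value of the phase, $\ell(0,z)=3$ and $\ell(A^2)\ge1$. In the last two cases the offsets contribute only $O(\theta)$.

On $\cH\setminus(\Omega_s\cup\Omega_t)$, the first component of $A_I$ is $g(\psi)+O(\theta)$. So all zeros of $A_I$ lie in $\Omega_s\cup\Omega_t$. On $\partial\Omega_s$, the linear homotopy from $A_I$ to $(rg(\psi),z)$ has no zero: use the first component when $r=1$, and (\ref{ell}) when $|z|=1$. Hence $A_I$ has degree $\pm1$ there, and the sign in (\ref{phase}) can be chosen to make it $-(-1)^n$. By (\ref{inward}), the degree on the unit sphere is $(-1)^n$.

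Let $B_0$ be a fixed closed ball whose interior contains the unit ball and $\overline{\Omega_s}$. Then $A_I$ has degree zero on $\partial B_0$. Its values there depend neither on $I$ nor on the large number $m$, because the nearby flow and offsets are fixed. By Hopf's theorem they have a continuous nonvanishing extension to $B_0$. Use the same extension for all instances.
\end{proof}

\noindent\textbf{The bifunction.} Let $B$ be a closed ball. If $B\subset\cH^*$, call the index $k=(j,c)$ \emph{active} on $B$ when $\psi(\sigma)\in J_j$ and $k_j(\sigma)=k$ for all $(\sigma,z)\in B\setminus\Omega_t$. In this case let $\mathcal I_I(B)$ be the set of instances that have the same path system as $I$ and the same offsets at all active indices. If $B\not\subset\cH^*$, let $\mathcal I_I(B)$ be the set of all instances. Define
$$K_I(B)=\conv\{A_{I'}(\xi):I'\in\mathcal I_I(B),\ \xi\in B\setminus\Omega_{t(I')}\}.$$
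Taking the hull over $\mathcal I_I(B)$ ensures that $K_I(B)$ reveals nothing about the inactive offsets.

\begin{lemma}\label{hull}
The set $K_I(B)$ increases with $B$. There are constants $c_0>0$ and $\rho\in(0,1]$ such that, for every ball $B$ of radius at most $\rho$:
\begin{itemize}
\item[(i)] every point of $K_I(B)$ has norm at least $c_0$;
\item[(ii)] if $B\subset\cH^*$ and $K_I(B)\ne\emptyset$, then some index is active on $B$, and $\pi_j=(1,0)+p_k$ on $K_I(B)$ for every active $k=(j,c)$.
\end{itemize}
\end{lemma}

\begin{proof}
An index that is active on a ball is active on each smaller ball. So $\mathcal I_I(B)$ and $K_I(B)$ increase with $B$.

(i) If $B\not\subset\cH^*$, apply Lemma \ref{field} at a point of $B\setminus\cH^*$ and use equicontinuity. Otherwise all instances involved have the same phase. For small $\rho$ and $\theta$, the first components of all the values involved are then within $1/2$ of a single value of $g$.

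(ii) The set $B\setminus\Omega_t$ is nonempty. Its projection lies in a connected subset of $\Sigma\setminus(\Delta_s\cup\Delta_t)$ on which $\psi$ varies by less than $1/6$, provided $\rho$ is small. One value of $\psi$ there is within $1/2$ of some $j$. Hence $\psi\in J_j$ on the whole subset, and $k_j$ is constant on it. The last claim follows from (\ref{flat}).
\end{proof}

With the convention $\dist(y,\emptyset)=\infty$, put
\begin{align*}
r_I(x,y)&=\inf\{r>0:\dist(y,K_I(B(x/h,r/h)))\le r\},\\
f_I(x,y)&=\min\{0,\ r_I(x,y)-\rho h\}.
\end{align*}
Let $C$ be a fixed ball about the origin that contains all values of all $A_I$. Choose $c_3$ so small that $A_I=G$ for $|\xi|\ge c_0/(4h)$.

\begin{proposition}\label{inst}
For large $m$, the bifunction $f_I$ satisfies (A1) and (A2) on $C$ with $L=1$. If $\eps<\rho h$, every $\eps$-solution $x$ satisfies $x/h\in\Omega_t$.
\end{proposition}

\begin{proof}
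Suppose that the condition defining $r_I$ holds at $(x,y,r)$. By monotonicity of $K_I$, it holds at $(x',y',r+a)$ whenever $|x-x'|\le a$ and $|y-y'|\le a$. So $r_I$ is $1$-Lipschitz in each variable. The strict sublevel sets of $r_I(x,\cdot)$ are increasing unions of convex sets, so $f_I(x,\cdot)$ is quasiconvex.

Let $K=K_I(B(x/h,\rho))$. If $|x|\le c_0/2$, Lemma \ref{hull}(i) gives $\dist(x,K)\ge c_0/2$. If $|x|>c_0/2$ and $m$ is large, (\ref{inward}) gives $\langle x,y\rangle\le0$ for $y\in K$, and the same bound follows. Hence $r_I(x,x)\ge\rho h$ and $f_I(x,x)=0$.

Finally, if $x/h\notin\Omega_t$, then $y=A_I(x/h)\in C$ has $r_I(x,y)=0$ and $f_I(x,y)=-\rho h$.
\end{proof}

\begin{theorem}\label{lower}
Let $n\ge3$, let $C$ be a Euclidean ball of diameter $D$, and let $R$ be sufficiently large. Suppose that a randomized algorithm uses at most $T$ values and finds an $\eps$-solution with probability at least $2/3$ for every $f$ satisfying (A1) and (A2). Then
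$$T=\Omega\big(R^{\lfloor(4n-2)/3\rfloor}\big).$$
\end{theorem}

\begin{proof}
After scaling, $L=1$ and $C$ is the ball above. Choose $m=\Theta(R)$ with $\eps<\rho h$. Given an unknown path system, draw the nonexceptional offsets independently and uniformly, and run the algorithm on $f_I$. Say that a query $(x,y)$ \emph{hits} the index $k=(j,c)$ if
$$|c-x/h|\le c_4\qquad\text{and}\qquad|\pi_jy-(1,0)-p_k|\le h.$$
Here the constant $c_4$ is large enough to cover all indices that can occur on $B(x/h,\rho)$.

\smallskip\noindent\textbf{Step 1: what a value reveals.} The value $f_I(x,y)$ is determined by the set of $r<\rho h$ for which
\begin{equation}\label{cond}
\dist(y,K_I(B))\le r,\qquad B=B(x/h,r/h).
\end{equation}
If $B\not\subset\cH^*$, then (\ref{cond}) does not depend on $I$. If $B\subset\cH^*$, Lemma \ref{hull}(ii) shows that (\ref{cond}) can hold only if some index is active on $B$ and all active indices are hit.

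So a query that hits no index can be answered without reading the path system. For any other query, the flow within distance $O(1)$ of $x/h$ determines $B\setminus\Omega_t$ and the active indices. If these are all hit, their offsets and this flow determine $K_I(B)$.

Two facts follow. First, the run can be simulated with $O(1)$ queries to the path system for each distinct index hit, by reading the flow near $c$ when $(j,c)$ is first hit. Second, for a fixed path system, the answers depend on the offsets only through the indices hit and their offsets.

\smallskip\noindent\textbf{Step 2: few indices are hit.} Fix the path system and the coins of the algorithm. The possible offsets are $3h$-separated. So a query amounts to $O(1)$ tests of the form ``$p_k=q$?'', and there are $T'=O(T)$ tests in total. By Step 1, an offset that has not been hit is uniform on its untested values, given the past.

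Each of the first $\lfloor W/2\rfloor$ tests on an index therefore produces a first hit with probability at most $2/W$. At most $2T'/W$ indices receive more tests than that. Including the $O(1)$ exceptional indices, the expected number of indices hit is $O(1+T/W)$.

\smallskip\noindent\textbf{Step 3: conclusion.} By Proposition \ref{inst}, the output identifies $t$ with probability at least $2/3$, and one query checks the answer. Repeating independently until success finds $t$ with $O(1+T/W)$ queries on average. By (CT),
$$T=\Omega(Wm^{n-1})=\Omega(R^{n-1+d}),$$
and $n-1+d=\lfloor(4n-2)/3\rfloor$.
\end{proof}

\begin{remark}
The number $3$ has a counterpart in each proof. In the algorithm, volumes between $1$ and $N^n$ fall into three ranges, each of ratio about $N^{n/3}$. In the lower bound, the arcs $J_j$ must cover the circle while each sees only an open half-plane of values of $g$. This takes three arcs, and their subspaces share the $n$ coordinates.
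\end{remark}

\section*{Conclusion}

Fan's quasiconvex inequality with Lipschitz data can be solved from function values with no monotonicity, Minty or strictness hypothesis, and the optimal exponent of $1/\eps$ is $4n/3+O(1)$. Passing from convexity to quasiconvexity thus costs a factor $\eps^{-n/3+O(1)}$. We have not determined the bounded term in the exponent. It also remains open whether a deterministic algorithm, or one with comparable arithmetic cost, attains the same exponent.

\begin{thebibliography}{99}
\bibitem{ABPST} B. Acciaio, M. Beiglb\"ock, F. Penkner, W. Schachermayer, J. Temme: A trajectorial interpretation of Doob's martingale inequalities. Ann. Appl. Probab. 23 (2013).
\bibitem{AAABN} N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor: The online set cover problem. SIAM J. Comput. 39 (2009).
\bibitem{AFSZ} I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.
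\bibitem{CD} X. Chen, X. Deng: Matching algorithmic bounds for finding a Brouwer fixed point. J. ACM 55 (2008).
\bibitem{CT} X. Chen, S.-H. Teng: Paths beyond local search: a nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088; conference version in FOCS 2007.
\bibitem{Ea} B.C. Eaves: Computing Kakutani fixed points. SIAM J. Appl. Math. 21 (1971).
\bibitem{Fan} K. Fan: A minimax inequality and applications. In: Inequalities III, Academic Press, 103--113 (1972).
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver: Geometric Algorithms and Combinatorial Optimization. Springer (1988).
\bibitem{HPV} M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis: Exponential lower bounds for finding Brouwer fixed points. J. Complexity 5 (1989).
\bibitem{IL} A. Iusem, F. Lara: Proximal point algorithms for quasiconvex pseudomonotone equilibrium problems. J. Optim. Theory Appl. 193 (2022).
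\bibitem{LPR} S. Lucidi, M. Passacantando, F. Rinaldi: Solving non-monotone equilibrium problems via a DIRECT-type approach. J. Global Optim. (2022).
\bibitem{PVZ} C.H. Papadimitriou, E.-V. Vlatakis-Gkaragkounis, M. Zampetakis: The computational complexity of multi-player concave games and Kakutani fixed points. arXiv:2207.07557.
\bibitem{YM0} L.H. Yen, L.D. Muu: A subgradient method for equilibrium problems involving quasiconvex bifunctions. arXiv:1911.00181.
\bibitem{YM} L.H. Yen, L.D. Muu: An extragradient algorithm for quasiconvex equilibrium problems without monotonicity. arXiv:2112.03483.
\end{thebibliography}

\end{document}
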